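# A Master Theorem for Weak Alternating Automata, with Tight State Bounds over Unrestricted Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Master Theorem of Esparza, Křetínský and Sickert reduces satisfaction of an LTL formula to a finite guess and a few simple checks. It yields deterministic and limit-deterministic automata with $2^{2^{O(n)}}$ states. We prove a Master Theorem for weak alternating automata, which subsume LTL and define all $\omega$-regular languages. For an input with $n$ states it gives a limit-deterministic Büchi automaton with $2^{O(2^n/\sqrt n)}$ states. A companion theorem gives a deterministic parity or Rabin automaton with at most $2^{10\cdot 2^n}$ states. The classical constructions give $2^{O(3^n)}$ and $2^{O(n3^n)}$ states, respectively. Both new bounds are optimal for weak alternating automata up to a constant factor in the exponent, provided the alphabet may grow with $n$: exponentially for the first bound, and doubly exponentially for the second.

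## 1 Introduction

Synthesis and probabilistic model checking need specifications in the form of automata with little or no nondeterminism. The usual targets are deterministic parity and Rabin automata (DPA, DRA) and limit-deterministic Büchi automata (LDBA). For LTL, Esparza, Křetínský and Sickert [1] obtain DRAs and LDBAs from one characterization of satisfaction, their Master Theorem. One guesses which least-fixed-point subformulas hold infinitely often and which greatest-fixed-point subformulas hold almost always, and verifies the guess by unfolding formulas. The method has since led to normalization procedures [2] and has been extended to past operators [3, 4].

These logics express only star-free properties. To obtain all $\omega$-regular languages one can allow several formulas to be defined by a simultaneous fixed point. The result is the equational form of the alternation-free linear-time $\mu$-calculus, better known as *weak alternating automata* [6, 7]. The guess of [1] is unsound in this setting, as we show in Section 4. The best general bounds we know of go through a nondeterministic Büchi automaton with $3^n$ states [8]. They are $2^{O(n3^n)}$ for DPAs and DRAs [9, 10], and $2^{O(3^n)}$ for LDBAs [11].

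This paper makes the following contributions. Throughout, $n$ is the number of states of the weak alternating automaton. For an LTL formula it is the number of proper subformulas.

**All $\omega$-Regular Languages.** We prove a Master Theorem for arbitrary weak alternating automata (Theorem 7). The guess is a position and one set of states. Every check asks whether the unfolding of one formula eventually implies the unfolding of another propositionally.

**Smaller Automata.** Over every finite alphabet we construct a DPA with at most $2^{10\cdot2^n}$ states, which is also a DRA with at most $2^n$ pairs (Theorem 11). This uses a deterministic companion of the Master Theorem (Theorem 9). The Master Theorem itself gives an LDBA with $2^{O(2^n/\sqrt n)}$ states that is suitable for the quantitative analysis of Markov decision processes (Theorem 12).

**Tight Bounds.** In [1], optimality means $2^{2^{\Theta(n)}}$, which fixes the logarithm of the number of states up to a polynomial. For weak alternating automata over unrestricted alphabets we fix it up to a constant factor (Theorems 13 and 14).

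| Target | Classical bound | New upper bound | Lower bound ($n\ge4$) |
|---|---|---|---|
| DPA, DRA | $2^{O(n3^n)}$ | $2^{10\cdot 2^n}$ | $2^{2^{n-3}-1}$ |
| LDBA | $2^{O(3^n)}$ | $2^{O(2^n/\sqrt n)}$ | $2^{\Omega(2^n/\sqrt n)}$ |

The first lower bound uses a doubly exponential alphabet and the second an exponential one. On finite words, $2^{O(2^n/\sqrt n)}$ states suffice to determinize an alternating automaton. So, over unrestricted alphabets, determinization is superpolynomially more expensive on infinite words, already for weak acceptance, while limit-determinization stays within the finite-word bound.

**Structure of the Paper.** Section 2 fixes notation, and Section 3 collects basic facts about unfolding. Section 4 proves the Master Theorem. Sections 5 and 6 construct DPAs and LDBAs, and Section 7 proves the lower bounds. Section 8 discusses related work and the limits of the results.

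## 2 Preliminaries

### 2.1 Words and Automata

For an infinite word $w=w[0]w[1]\cdots$ over a finite alphabet $\Sigma$, we write $w_i$ for the suffix starting at position $i$, and $w_{ij}$ for $w[i]\cdots w[j-1]$. Logarithms are binary.

A DPA with $d$ priorities is a complete deterministic automaton whose transitions carry numbers from $\{0,\dots,d-1\}$. It accepts if the largest number seen infinitely often is even. For even $d$ this is a Rabin condition with $d/2$ pairs. Moving the priorities to states multiplies the number of states by at most $d$. A deterministic *Muller* automaton may use any condition on the set of transitions taken infinitely often.

An LDBA is a nondeterministic Büchi automaton with a distinguished set of states, its *deterministic part*. This set contains all accepting states, and each of its states has exactly one successor per letter, again in the set.

A Büchi automaton is *good for MDPs* [12] if the following holds for every finite $\Sigma$-labelled Markov decision process. The supremum over strategies of the probability of producing a word of the language equals the supremum probability of producing an accepting run, where the strategy now also resolves the choices of the automaton online.

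### 2.2 Weak Alternating Automata

Let $\mathcal B^+(Q)$ be the set of formulas built from variables in $Q$ using $\mathbf{tt},\mathbf{ff},\wedge,\vee$. For $S\subseteq Q$, we write $S\models\psi$ if $\psi$ is true when exactly the variables of $S$ are. Propositional implication is written $\models_P$, and propositionally equivalent formulas are identified. The formula $\psi[C/\kappa]$ results from replacing every variable of $C$ by the constant $\kappa$.

Let $M(m)$ be the number of formulas over $m$ variables. We use Hansel's bound [13]:
$$M(m)\le 3^{\binom{m}{\lfloor m/2\rfloor}}=2^{O(2^m/\sqrt m)}.$$

To keep the input of our translations apart from their output, we call weak alternating automata *systems* and their states *variables*. A system consists of:

- a set $Q$ of $n\ge1$ variables, partitioned into nonempty *blocks* $C_1,\dots,C_k$, each of type $\mu$ or $\nu$;
- a formula $\delta(q,a)\in\mathcal B^+(Q_r)$ for every $q\in C_r$ and $a\in\Sigma$, where $Q_r=C_1\cup\dots\cup C_r$ and $Q_0=\emptyset$.

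Each letter induces a monotone map on $2^Q$, namely $f_a(S)=\{q : S\models\delta(q,a)\}$. We extend this to finite words by $f_\epsilon=\mathrm{id}$ and $f_{uv}=f_u\circ f_v$.

Given $w$, the sets $V_0,V_1,\ldots\subseteq Q$ of *true* variables are defined block by block. The sequence $(V_j\cap C_r)_{j\ge0}$ is the least (for type $\mu$) or greatest (for type $\nu$) sequence $(Z_j)_{j\geq 0}$ with
$$Z_j=C_r\cap f_{w[j]}\big((V_{j+1}\cap Q_{r-1})\cup Z_{j+1}\big)\qquad\text{for all }j. \tag{F}$$
We write $w\models\varphi$ if $V_0\models\varphi$, and $L(\varphi)$ for the set of such words. This is the language of the weak alternating automaton with initial formula $\varphi$ whose accepting states are those in $\nu$-blocks.

The right-hand side of (F) is a monotone operator on sequences, and each output bit depends on finitely many input bits. Hence its least and greatest fixed points are the limits of its finite iterates, started from the constant sequences $\emptyset$ and $C_r$. In particular, $V_j$ depends only on $w_j$. So $w_j\models\psi$ iff $V_j\models\psi$.

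**Example (LTL).** An LTL formula in negation normal form gives a system whose variables are its proper subformulas, that is, its literals and temporal subformulas. Each forms a block by itself. The blocks are listed with subformulas first, and $\delta$ is given by the expansion laws, as in [1]. The type is $\nu$ for $\mathbf G,\mathbf W,\mathbf R$ and $\mu$ otherwise. △

**Example (running).** Let $\Sigma=\{a,b\}$, with a $\mu$-block $C_1=\{p,q\}$ and a $\nu$-block $C_2=\{g\}$. For every letter $x$ put
$$\delta(p,a)=\mathbf{tt},\qquad\delta(p,b)=q,\qquad\delta(q,x)=p,\qquad\delta(g,x)=\delta(p,x)\wedge g.$$
Then $p$ says that an $a$ occurs at an even distance, $q$ says that one occurs at an odd distance, and $g$ says that $p$ always holds. △

## 3 The "after" Function and Solutions

Following [1], let $\mathit{af}(\psi,a)$ be the result of substituting $\delta(q,a)$ for every variable $q$ in $\psi$. We extend $\mathit{af}$ to finite words letter by letter. It preserves $\models_P$ and maps each $\mathcal B^+(Q_r)$ to itself.

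**Lemma 1.** *We have $S\models\mathit{af}(\psi,u)$ iff $f_u(S)\models\psi$. Consequently, $w\models\psi$ iff $w_j\models\mathit{af}(\psi,w_{0j})$.*

*Proof.* The first claim follows by induction on $u$. The second follows from the first, because $V_j=f_{w[j]}(V_{j+1})$ by (F). ∎

After sufficiently many unfoldings, the highest block of a formula can be replaced by a constant.

**Lemma 2.** *Let $\psi\in\mathcal B^+(Q_r)$. Let $\kappa=\mathbf{ff}$ if $C_r$ has type $\mu$, and $\kappa=\mathbf{tt}$ otherwise. For every $w$ and all sufficiently large $j$,*
$$w\models\psi\quad\text{iff}\quad w_j\models\mathit{af}(\psi,w_{0j})[C_r/\kappa].$$

*Proof.* Let $B=\emptyset$ in the first case and $B=C_r$ in the second. By Lemma 1, the right-hand side says that $f_{w_{0j}}((V_j\cap Q_{r-1})\cup B)$ satisfies $\psi$. On $Q_{r-1}$ this set agrees with $V_0$. On $C_r$ it is the value at position $0$ of the $j$-th iterate of (F), started from $B$. Since $C_r$ is finite, this value is $V_0\cap C_r$ for large $j$. ∎

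The next notion makes sense for any finite set $P$ with a map $f_a:P\to P$ for each letter. A *solution* on $w$ is a sequence $(S_j)_{j\ge0}$ in $P$ with $S_j=f_{w[j]}(S_{j+1})$ for all $j$. For a system, $(V_j)$ is one of the solutions in $P=2^Q$.

**Lemma 3.**

1. *Two solutions that differ at some position differ at all later positions. There are at most $|P|$ solutions.*
2. *Let $K_i,K_{i+1},\ldots\subseteq P$ be nonempty, with $f_{w[j]}(K_{j+1})\subseteq K_j$ for all $j\ge i$. Then some solution satisfies $S_j\in K_j$ for all $j\ge i$.*

*Proof.* (1) The value at a position determines all earlier values. Hence any finitely many distinct solutions are pairwise different at some common position.

(2) Make $f_{w[j]}(S)\in K_j$ the parent of $S\in K_{j+1}$. By König's lemma the resulting forest has an infinite branch. Extend it to the positions below $i$ by applying the maps. ∎

## 4 The Master Theorem

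Consider the running example on $w=(ab)^\omega$. Both $p$ and $q$ hold infinitely often. The rule of [1] would therefore read their block as a greatest fixed point, which makes both true everywhere. But $p$ holds only at even positions. The rule would accept $g$, which is false.

Our strategy is to guess the set of variables that are true at one late position. We show that the conjunction of these variables, once unfolded, eventually implies every true statement about the rest of the word. The guess for each block can then be verified from the guess for the blocks below it.

### 4.1 Stable Positions

We say that $\chi$ *eventually implies* $\psi$ on the word $v$, written $\chi\vdash_v\psi$, if
$$\mathit{af}(\chi,v_{0l})\models_P\mathit{af}(\psi,v_{0l})\quad\text{for some }l.$$
The implication then holds for all larger $l$ too. By Lemma 1, if $\chi\vdash_v\psi$ and $v\models\chi$, then $v\models\psi$.

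A position $i$ of $w$ is *stable* if, for every solution $(S_j)$ in $2^Q$ and every $0\le r\le k$,
$$V_i\cap Q_r\subseteq S_i\quad\text{implies}\quad V_j\cap Q_r\subseteq S_j\text{ for all }j.$$

**Lemma 4.** *All but finitely many positions are stable.*

*Proof.* Fix a solution and $r$. The maps $f_a$ are monotone, and $f_a(S)\cap Q_r$ depends only on $S\cap Q_r$. So the inclusion at position $j+1$ implies the inclusion at $j$. It therefore holds everywhere or fails from some position on. In both cases the required implication holds for all large $i$. By Lemma 3(1) there are only finitely many solutions to consider. ∎

**Lemma 5.** *Let $i$ be stable, $0\le r\le k$, and $\theta=\bigwedge(V_i\cap Q_r)$. If $j\ge i$, $\psi\in\mathcal B^+(Q_r)$ and $w_j\models\psi$, then $\mathit{af}(\theta,w_{ij})\vdash_{w_j}\psi$.*

*Proof.* For $l\ge j$ let
$$K_l=\{S\subseteq Q: S\models\mathit{af}(\theta,w_{il})\text{ and }S\not\models\mathit{af}(\psi,w_{jl})\}.$$
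By Lemma 1, $f_{w[l]}(K_{l+1})\subseteq K_l$. If the claim fails, every $K_l$ is nonempty. Lemma 3(2) then gives a solution with $S_j\in K_j$, so $S_i\models\theta$ and $S_j\not\models\psi$. Stability gives $V_j\cap Q_r\subseteq S_j$. As $\psi$ is positive and $V_j\cap Q_r\models\psi$, we obtain $S_j\models\psi$, a contradiction. ∎

### 4.2 Checking a Guess

A *guess* is a tuple $\eta=(\eta_1,\dots,\eta_k)$ with $\eta_r\in\mathcal B^+(Q_r)$. We put $\eta_0=\mathbf{tt}$ and apply $\mathit{af}$ to guesses componentwise. The guess is a *certificate* for $v$ if:

- ($\mu$) for every $\mu$-block $C_r$, we have $\eta_{r-1}\vdash_v\eta_r$;
- ($\nu$) for every $\nu$-block $C_r$ and every $j$, we have $\mathit{af}(\eta_{r-1},v_{0j})\vdash_{v_j}\mathit{af}(\eta_r,v_{0j})[C_r/\mathbf{tt}]$.

Since implications persist under $\mathit{af}$, the guess $\mathit{af}(\eta,v_{0j})$ is then a certificate for $v_j$, for every $j$.

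**Lemma 6.** *Suppose that ($\mu$) holds, and that for each $\nu$-block the condition in ($\nu$) holds for infinitely many $j$. Then $v\models\eta_k$.*

*Proof.* We show $v\models\eta_r$ by induction on $r$. The case $r=0$ is trivial, and the step for a $\mu$-block is immediate from ($\mu$).

Let $C_r$ be a $\nu$-block. The induction hypothesis gives $v_j\models\mathit{af}(\eta_{r-1},v_{0j})$ for all $j$. Hence $v_j\models\mathit{af}(\eta_r,v_{0j})[C_r/\mathbf{tt}]$ for infinitely many $j$. Lemma 2 yields $v\models\eta_r$. ∎

### 4.3 Statement and Proof

For $X\subseteq Q$, let $\theta^X$ be the guess with $\theta^X_r=\bigwedge(X\cap Q_r)$.

**Theorem 7 (Master Theorem).** *Let $\varphi$ be a formula over a system and let $w$ be a word. Then $w\models\varphi$ iff there are $i\ge0$ and $X\subseteq Q$ such that:*

1. *$X\models\mathit{af}(\varphi,w_{0i})$;*
2. *$\theta^X_{r-1}\vdash_{w_i}\theta^X_r$ for every $\mu$-block $C_r$;*
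3. *$\mathit{af}(\theta^X_{r-1},w_{ij})\vdash_{w_j}\mathit{af}(\theta^X_r,w_{ij})[C_r/\mathbf{tt}]$ for every $\nu$-block $C_r$ and every $j\ge i$.*

Condition (1) concerns a finite prefix. Conditions (2) and (3) say that $\theta^X$ is a certificate for $w_i$. Stability does not occur in the statement, so an automaton never has to verify it.

**Example.** In the running example take $\varphi=g$, $w=(ab)^\omega$, $i=0$ and $X=\{p,g\}$. Conditions (1) and (2) hold. For $j=2$, condition (3) demands $\mathbf{tt}\vdash_{w_2}q$. The unfoldings of $q$ on $w_2$ alternate between $p$ and $q$, so the guess is rejected. On $a^\omega$ the same guess passes all checks. △

*Proof of Theorem 7.* ($\Leftarrow$) By Lemma 6, $w_i\models\bigwedge X$. By (1) and positivity, $w_i\models\mathit{af}(\varphi,w_{0i})$. Lemma 1 gives $w\models\varphi$.

($\Rightarrow$) Choose a stable $i$ by Lemma 4, and let $X=V_i$ and $\theta=\theta^X$. Then (1) holds by Lemma 1, and $w_i\models\theta_r$ for all $r$.

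Let $C_r$ be a $\mu$-block. By Lemma 2 there is $j\ge i$ such that $w_j$ satisfies $\psi=\mathit{af}(\theta_r,w_{ij})[C_r/\mathbf{ff}]$. This formula belongs to $\mathcal B^+(Q_{r-1})$, so Lemma 5 gives $\mathit{af}(\theta_{r-1},w_{ij})\vdash_{w_j}\psi$. Since $\psi\models_P\mathit{af}(\theta_r,w_{ij})$, condition (2) follows.

Let $C_r$ be a $\nu$-block and $j\ge i$. The word $w_j$ satisfies $\mathit{af}(\theta_r,w_{ij})$, and hence the weaker formula $\mathit{af}(\theta_r,w_{ij})[C_r/\mathbf{tt}]\in\mathcal B^+(Q_{r-1})$. Lemma 5 gives (3). ∎

## 5 Constructing DPAs

A deterministic automaton cannot guess a stable position. We show that it can still separate the least solution of one block from all other solutions, using one bit for each subset of the block. We then eliminate the blocks one at a time.

In Sections 5.1 and 5.2, $P$ is a partial order with $N$ elements and a least element $\bot$, and its longest chain has $c+1$ elements. Each letter $a$ of an alphabet $\Gamma$ acts by a monotone map $f_a:P\to P$. Every word $w$ has a least solution $(Z_j)$: the element $Z_j$ is the eventual value of the increasing sequence $f_{w_{jl}}(\bot)$, $l\ge j$.

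### 5.1 Isolating the Least Solution

For a downward closed set $D\subseteq P$, let $D^\circ$ be $D$ without its maximal elements. This set is again downward closed. A *stack* is a tuple $(D_0,\dots,D_c)$ of downward closed sets with
$$D_0=P\qquad\text{and}\qquad D_{t+1}\subseteq D_t^\circ\quad(0\le t<c).$$
Chains in $D_t$ have at most $c+1-t$ elements, so $D_c^\circ=\emptyset$.

**Lemma 8.** *There are at most $2^N$ stacks.*

*Proof.* A stack is determined by the function $\mathrm{depth}(S)=\max\{t:S\in D_t\}$. Maximal elements of $P$ have depth $0$. For any other $S$, let $m$ be the largest depth of an element strictly above $S$. Downward closure gives $\mathrm{depth}(S)\ge m$, and $D_{t+1}\subseteq D_t^\circ$ gives $\mathrm{depth}(S)\le m+1$. Going through $P$ from the top, we thus have at most two choices per element. ∎

The initial stack has $D_{t+1}=D_t^\circ$ for all $t$. On reading $a$, we compute the downward closed sets
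$$E_0=P,\qquad E_{t+1}=f_a^{-1}(D_{t+1})\cap E_t^\circ\quad(0\le t<c).$$
The *level* of the step is $h=\max\{t:E_t\ne\emptyset\}$. The new stack keeps the nonempty sets and restarts the others:
$$D'_t=E_t\quad(t\le h),\qquad D'_{t+1}=(D'_t)^\circ\quad(h\le t<c).$$
We write $D^j_t$ for the sets after $j$ letters of $w$, and $h_j$ for the level of the step that reads $w[j]$.

**Theorem 9 (Isolation).** *Let $e=\liminf_j h_j$, and let $i$ be such that $h_j\ge e$ for all $j\ge i$. For every $j\ge i$:*

1. *$f_{w[j]}(D^{j+1}_e)\subseteq D^j_e$ and $Z_j\in D^j_e$;*
2. *$f_{w_{jl}}(D^l_e)=\{Z_j\}$ for all sufficiently large $l$.*

*Proof.* (1) In every step $j\ge i$ we have $D_e^{j+1}=E_e\neq\emptyset$, and $f_{w[j]}$ maps this set into $D^j_e$. By Lemma 3(2), some solution lies in $D_e^j$ for all $j\ge i$. These sets are downward closed, so the least solution does too.

(2) We first show that no other solution $(S_l)$ lies in $D^l_e$ for all large $l$. Suppose one does. By Lemma 3(1) we have $Z_l<S_l$, and hence $Z_l\in(D^l_e)^\circ$, for all $l$ from some $l_0\ge i$ on. In particular $e<c$.

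Choose $l_1\ge l_0$ with $h_{l_1}=e$. This step restarts the set with index $e+1$, so
$$Z_{l_1+1}\in(D_e^{l_1+1})^\circ=D_{e+1}^{l_1+1}.$$
Whenever $l>l_1$ and $Z_l\in D^l_{e+1}$, step $l$ computes
$$E_{e+1}=f_{w[l]}^{-1}(D^l_{e+1})\cap(D^{l+1}_e)^\circ\ni Z_{l+1}.$$
Thus $h_l>e$ and $Z_{l+1}\in D^{l+1}_{e+1}$. By induction $h_l>e$ for all $l>l_1$, contradicting the definition of $e$.

Now put $K_l=\{S\in D^l_e:f_{w_{jl}}(S)\ne Z_j\}$ for $l\ge j$. By (1), $f_{w[l]}(K_{l+1})\subseteq K_l$. If every $K_l$ were nonempty, Lemma 3(2) would give a solution of the kind just excluded. So some $K_l$ is empty, and then so are all later ones. ∎

**Example.** On $(ab)^\omega$ the block $\{p,q\}$ has two solutions, $\{p\},\{q\},\{p\},\dots$ and the constant sequence $\{p,q\}$. The levels are $1,2,1,2,\dots$, so $e=1$. After the first letter, $D_1$ alternates between $\{\emptyset,\{q\}\}$ and $\{\emptyset,\{p\}\}$. It contains the least solution and excludes the other. △

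### 5.2 Eliminating One Block

**Proposition 10.** *Let $\mathcal A$ be a DPA over $\Gamma\times P$ with $s$ states and $d$ priorities, where $d$ is even. The language*
$$\{w\in\Gamma^\omega:\ \mathcal A\text{ accepts }(w[0],Z_1)(w[1],Z_2)\cdots\}$$
*is recognized by a DPA with at most $(2sd)^Nd^{\,c}$ states and $(c+1)d$ priorities.*

Every candidate $S$ for the current value of the least solution determines all earlier values. So we can run one copy of $\mathcal A$ per candidate. A register records the largest priority that the copy has seen and not yet reported. A step of level $h$ reports the smallest register value in $E_h$. A shared register for level $h$ keeps the reported value available to the lower levels.

*Proof.* **Construction.** A state consists of:

- a stack;
- a state $\sigma(S)$ of $\mathcal A$ and a number $x(S)\in\{0,\dots,d-1\}$ for every $S\in P$;
- numbers $b_1,\dots,b_c\in\{0,\dots,d-1\}$.

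The bound on the number of states follows from Lemma 8. We start with the initial stack, all copies of $\mathcal A$ in its initial state, and all numbers $0$.

On reading $a$, compute the sets $E_t$, the level $h$ and the new stack as in Section 5.1. For $S\in P$, let $\sigma'(S)$ and $\pi(S)$ be the target and priority of the transition of $\mathcal A$ from $\sigma(f_a(S))$ on $(a,S)$. Put
$$\hat x(S)=\max\Big(\{\pi(S),\,x(f_a(S))\}\cup\{b_t: f_a(S)\in D_t,\ S\notin E_t\}\Big),\qquad\lambda=\min_{S\in E_h}\hat x(S).$$
The new registers are
$$x'(S)=\begin{cases}0&\text{if }S\in E_h\text{ and }\hat x(S)=\lambda,\\ \hat x(S)&\text{otherwise,}\end{cases}\qquad b'_t=\begin{cases}b_t&\text{if }t<h,\\ \max(b_t,\lambda)&\text{if }t=h,\\ 0&\text{if }t>h.\end{cases}$$
The transition has priority $(c-h)d+\lambda$.

**Correctness.** Fix $w$, and take $e$ and $i$ from Theorem 9. We write $\pi_j$ and $\lambda_j$ for the quantities computed in step $j$. By induction, after $j$ letters $\sigma(Z_j)$ is the state of $\mathcal A$ after $j$ letters of $(w[0],Z_1)(w[1],Z_2)\cdots$. So $\mathcal A$ accepts this word iff $\pi^*=\limsup_j\pi_j(Z_{j+1})$ is even.

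Let $\lambda^*$ be the largest value that $\lambda_j$ takes in infinitely many steps of level $e$. The largest priority that the new automaton sees infinitely often is $(c-e)d+\lambda^*$. Since $d$ is even, it suffices to prove $\lambda^*=\pi^*$.

For $j\ge i$, using the register contents after $j$ letters, define
$$W_j(S)=\max\big(\{x(S)\}\cup\{b_t:t>e,\ S\in D^j_t\}\big)\qquad(S\in D^j_e),$$
$$U_j(S)=\max\big(\pi_j(S),\,W_j(f_{w[j]}(S))\big)\qquad(S\in D^{j+1}_e).$$

**Claim 1.** *Let $j\geq i$ and $S\in D_e^{j+1}$. If $h_j>e$, then $W_{j+1}(S)=U_j(S)$. If $h_j=e$, then $\lambda_j$ is the minimum of $U_j$ on $D_e^{j+1}$, and $W_{j+1}(S)$ equals $0$ if $U_j(S)=\lambda_j$ and $U_j(S)$ otherwise.*

In step $j$ we have $S\in E_t$ for all $t\le e$. Moreover, $S\in E_t$ implies $f_{w[j]}(S)\in D_t$ for every $t$. Therefore
$$U_j(S)=\max\big(\{\hat x(S)\}\cup\{b_t:e<t\le h_j,\ S\in E_t\}\big).$$
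Since $b'_t=0$ for $t>h_j$, we also have
$$W_{j+1}(S)=\max\big(\{x'(S)\}\cup\{b'_t:e<t\le h_j,\ S\in E_t\}\big).$$
If $h_j=e$, these two values are $\hat x(S)$ and $x'(S)$, and the claim follows.

Let $h=h_j>e$. If $S\notin E_h$, the two expressions agree term by term. If $S\in E_h$, then $\hat x(S)\ge\lambda_j$, which gives $\max(x'(S),b'_h)=\max(\hat x(S),b_h)$. The remaining terms agree. This proves Claim 1.

Put $y_j=U_j(Z_{j+1})$, which is defined for $j\ge i$ by Theorem 9(1).

**Claim 2.** *For every $j\ge i$ there is a step $l\ge j$ of level $e$ with $\lambda_l\ge y_j$.*

Suppose not. By Claim 1, from step $j$ on, $U_l(S)\ge y_j$ implies $W_{l+1}(S)\ge y_j$. Induction on $l\ge j$ then gives $U_l(S)\ge y_j$ for all $S\in D_e^{l+1}$ with $f_{w_{j+1,l+1}}(S)=Z_{j+1}$. For large $l$, these are all elements of $D_e^{l+1}$, by Theorem 9(2). A sufficiently late step of level $e$ therefore has $\lambda_l\ge y_j$. This contradiction proves Claim 2.

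In steps $l\geq i$ of level $e$ we have $\lambda_l\le y_l$ by Claim 1. Together with Claim 2 this gives
$$\lambda^*=\limsup_j y_j\ge\pi^*.$$
For the converse, choose a step $l\geq i$ of level $e$ with $\lambda_l=\lambda^*$, so late that $y_j\le\lambda^*$ and $\pi_j(Z_{j+1})\le\pi^*$ for all $j\ge l$. Then $y_l=\lambda_l$, so $W_{l+1}(Z_{l+1})=0$. We always have
$$y_j=\max(\pi_j(Z_{j+1}),W_j(Z_j))\qquad\text{and}\qquad W_{j+1}(Z_{j+1})\le y_j.$$
By induction $y_j\le\pi^*$ for all $j>l$. Hence $\lambda^*\le\pi^*$. ∎

### 5.3 A DPA for $L(\varphi)$

**Theorem 11.** *Let $\varphi$ be a formula over a system with $n$ variables and blocks $C_1,\dots,C_k$. Then $L(\varphi)$ is recognized by a DPA with at most $2^{10\cdot2^n}$ states and $2\prod_r(|C_r|+1)\le2^{n+1}$ priorities. This DPA is also a DRA with at most $2^n$ pairs.*

*Proof.* Let $w^{(r)}$ be the word over $\Sigma\times2^{Q_r}$ whose $j$-th letter is $(w[j],V_{j+1}\cap Q_r)$. For $r=k,\dots,0$ we construct a DPA $\mathcal A_r$ that accepts $w^{(r)}$ iff $w\models\varphi$. Its behaviour on words not of this form is irrelevant. The automaton $\mathcal A_0$ then recognizes $L(\varphi)$.

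The automaton $\mathcal A_k$ has three states and two priorities. On its first letter $(a,S)$ it moves to an accepting sink if $S\models\mathit{af}(\varphi,a)$, and to a rejecting sink otherwise. It is correct by Lemma 1.

Given $\mathcal A_r$, let $\Gamma=\Sigma\times2^{Q_{r-1}}$ and $P=2^{C_r}$. Order $P$ by $\subseteq$ if $C_r$ has type $\mu$, and by $\supseteq$ otherwise. The letter $(a,R)$ acts by the monotone map $S\mapsto C_r\cap f_a(R\cup S)$. By (F), the least solution on $w^{(r-1)}$ is $(V_j\cap C_r)_j$. We identify $\Gamma\times P$ with $\Sigma\times2^{Q_r}$ and obtain $\mathcal A_{r-1}$ from Proposition 10.

Let $s_r$ and $d_r$ be the numbers of states and priorities of $\mathcal A_r$. Put $c_r=|C_r|$ and $m_r=n-|Q_r|$. From $d_{r-1}=(c_r+1)d_r$ we get the stated number of priorities, and $d_r\le2^{m_r+1}$. Further,
$$\log s_{r-1}\le2^{c_r}(1+\log s_r+\log d_r)+c_r\log d_r.$$
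Dividing by $2^{m_{r-1}}=2^{c_r}2^{m_r}$ and using $c_r\le2^{c_r-1}$ gives
$$\frac{\log s_{r-1}}{2^{m_{r-1}}}\le\frac{\log s_r}{2^{m_r}}+\frac{1+\frac32(m_r+1)}{2^{m_r}}.$$
The $m_r$ are distinct nonnegative integers, with $m_k=0$ and $m_0=n$. Therefore
$$\frac{\log s_0}{2^n}\le\log3+\sum_{m\ge0}\frac{1+\frac32(m+1)}{2^m}=\log3+8<10.\qquad∎$$

## 6 Constructing LDBAs

The LDBA unfolds $\varphi$, jumps once to a guess, and then checks the blocks in cyclic order. For a guess $\eta$ define
$$\mathrm{goal}_r(\eta)=\begin{cases}\eta_r&\text{if }C_r\text{ has type }\mu,\\ \eta_r[C_r/\mathbf{tt}]&\text{if }C_r\text{ has type }\nu.\end{cases}$$

**Initial component.** Its states are the formulas of $\mathcal B^+(Q)$, and $\varphi$ is initial. The transitions are given by $\mathit{af}$. No state is accepting.

**Deterministic part.** Its states are triples $(\eta,r,\zeta)$ of a guess, a block index and a formula. A state is accepting if $\eta_{r-1}\models_P\zeta$. On the letter $a$:

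- a nonaccepting state moves to $(\mathit{af}(\eta,a),\,r,\,\mathit{af}(\zeta,a))$;
- an accepting state moves to $(\mathit{af}(\eta,a),\,r',\,\mathit{af}(\mathrm{goal}_{r'}(\eta),a))$, where $r'$ follows $r$ cyclically in $1,\dots,k$.

**Jumps.** A state $\psi$ of the initial component has an $\epsilon$-transition to $(\eta,1,\mathrm{goal}_1(\eta))$ for every guess $\eta$ with $\eta_k\models_P\psi$. Merging each jump with the following transition removes the $\epsilon$-transitions without adding states.

**Theorem 12.** *For every formula $\varphi$ over a system with $n$ variables, this LDBA recognizes $L(\varphi)$, has $2^{O(2^n/\sqrt n)}$ states, and is good for MDPs.*

*Proof.* **Language.** Consider the run on $v$ from $(\eta,1,\mathrm{goal}_1(\eta))$. A goal for block $r$ that is set at position $j$ is eventually met iff
$$\mathit{af}(\eta_{r-1},v_{0j})\vdash_{v_j}\mathrm{goal}_r(\mathit{af}(\eta,v_{0j})).$$
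If $\eta$ is a certificate for $v$, every goal is met and the run accepts. Conversely, if the run accepts, then for every $r$ the displayed condition holds for infinitely many $j$. Lemma 6 then gives $v\models\eta_k$.

So an accepting run on $w$ that jumps at position $i$ yields $w_i\models\mathit{af}(\varphi,w_{0i})$, and hence $w\models\varphi$.

Now let $(i,X)$ satisfy the conditions of the Master Theorem for $w$. At *every* position $j\ge i$, condition (1) permits the jump to the guess $\mathit{af}(\theta^X,w_{ij})$. This guess is a certificate for $w_j$, so the jump leads to acceptance. In particular, every word of $L(\varphi)$ is accepted.

**Size.** There are at most $M(n)+k\,M(n)\prod_{r=1}^kM(|Q_r|)$ states. The numbers $|Q_r|$ are distinct, and
$$\sum_{m=1}^n\binom m{\lfloor m/2\rfloor}=O(2^n/\sqrt n).$$
Hansel's bound gives the claim.

**MDPs.** Accepting runs only occur on words of $L(\varphi)$, which gives one inequality. For the other, fix a strategy of the MDP and $0<\varepsilon<1$. Let $H_{i,X}$ be the Borel event that $(i,X)$ satisfies the conditions of the Master Theorem. The union of these countably many events is $L(\varphi)$.

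Follow the given strategy. At the first position $j$ at which some $H_{i,X}$ with $i\le j$ has conditional probability at least $1-\varepsilon$ given the history, choose such a pair and jump to $\mathit{af}(\theta^X,w_{ij})$. The jump is permitted, because condition (1) is determined by the history and has positive conditional probability.

By Lévy's zero-one law, the conditional probability of an event tends to $1$ almost surely on that event. So a jump occurs almost surely on $L(\varphi)$. After the jump, the run accepts with conditional probability at least $1-\varepsilon$. The probability of acceptance is thus at least $(1-\varepsilon)\Pr(L(\varphi))$, and $\varepsilon$ was arbitrary. ∎

## 7 Lower Bounds

We write $s\cdot u$ for the state reached deterministically from $s$ by reading $u$.

### 7.1 Deterministic Automata

A stack stores one bit per subset of a block. We show that, in the worst case, a constant fraction of this information must be stored.

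**Theorem 13.** *For every $n\ge4$ there is a formula over a system with $n$ variables, three blocks and $2^{O(n2^n)}$ letters for which every equivalent deterministic Muller automaton has at least $2^{2^{n-3}-1}$ states.*

*Proof.* **The system.** Let $m=n-2$ and $[t]=\{1,\dots,t\}$. The first block is $C_1=[m]$, of type $\mu$. A letter is a pair $(f,\tau)$, where:

- $f:2^{[m]}\to2^{[m]}$ is monotone and satisfies $|f(S)|\ge|S|$ for all $S$;
- $\tau\in\{0,\dots,m\}$ is the *threshold* of the letter.

Every monotone Boolean function has a positive formula, so we can choose $\delta$ such that $(f,\tau)$ acts on $2^{[m]}$ as $f$. In this proof, $f_u$ denotes the action of $u$ on $2^{[m]}$.

Add a $\nu$-block $\{g\}$ and then a $\mu$-block $\{g'\}$, with
$$\delta(g,(f,\tau))=g\wedge\bigvee_{S\subseteq[m],\,|S|=\tau}\ \bigwedge S,\qquad\delta(g',(f,\tau))=g\vee g'.$$
Let $(Z_j)$ be the least solution of the first block on $w$. Then $w\models g'$ iff, for almost all $j$, the size of $Z_{j+1}$ is at least the threshold of $w[j]$. This property is unaffected by adding or removing a finite prefix. Fix a deterministic Muller automaton for $L(g')$.

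**A recurrent state.** For $1\le t<m$, let $T_t$ be the set of finite words $u$ whose thresholds are all at most $t+1$ and which satisfy
$$|f_u(S)|\le\max(|S|,t)\quad\text{for all }S.$$
These sets contain the empty word and are closed under concatenation, and $T_1\subseteq\dots\subseteq T_{m-1}$.

Call a state $s$ *$t$-recurrent* if for every $u\in T_t$ there is $v\in T_t$ with $s\cdot uv=s$. These are the states in the terminal classes of the preorder given by reachability through words of $T_t$. So from any state some word of $T_t$ leads to a $t$-recurrent state, and words of $T_t$ preserve $t$-recurrence. Apply this for $t=m-1,\dots,1$ in turn, starting from the initial state. Since the $T_t$ are nested, we reach a state $s$ that is $t$-recurrent for all $t$.

**Many successors.** For each family $A$ of nonempty subsets of $\{2,\dots,m\}$, let $x_A$ be the letter with threshold $0$ and map
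$$S\mapsto\begin{cases}[\,|S|+1\,]&\text{if }S\in A,\\ [\,|S|\,]&\text{otherwise.}\end{cases}$$
The map is monotone because $S\subsetneq S'$ implies $|S|+1\le|S'|$. There are $2^{2^{m-1}-1}=2^{2^{n-3}-1}$ such families. We show that the states $s\cdot x_A$ are pairwise distinct.

Suppose that $s\cdot x_A=s\cdot x_B$ and $R\in B\setminus A$. Let $t=|R|$, so $1\le t<m$. Choose a chain $R_t\subset R_{t+1}\subset\dots\subset R_m$ with $|R_l|=l$, $R_t=R$ and $R_{t+1}=R\cup\{1\}$. No member of this chain belongs to $A$. Define three letters:
$$z=\big(S\mapsto R_{\max(|S|,t)},\ 0\big),\qquad z'=\big(S\mapsto[\,|S|\,],\ 0\big),\qquad y=(\mathrm{id},\ t+1).$$
For all $S$ we have
$$|f_{x_Az}(S)|=\max(|S|,t),\qquad|f_{x_Bz'}(S)|=|S|,\qquad|f_{x_Bz}(S)|\ge t+1.$$
The middle equation holds because no set $[l]$ belongs to $B$.

Hence $x_Az$, $x_Bz'$ and $y$ belong to $T_t$. By recurrence there are $v,v',v''\in T_t$ such that $x_Azv$, $x_Bz'v'$ and $yv''$ are loops at $s$. Put
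$$u_1=x_Azv\ x_Bz'v'\ yv'',\qquad u_2=x_Bzv\ x_Az'v'\ yv''.$$
Since $s\cdot x_A=s\cdot x_B$, both words are loops at $s$, and they use the same set of transitions. As $s$ is reachable and finite prefixes do not matter, $u_1^\omega\models g'$ iff $u_2^\omega\models g'$.

We have $u_1\in T_t$. At the start of each period of $u_1^\omega$, the least solution is the eventual value of $f_{u_1}^{\,l}(\emptyset)$, and so has size at most $t$. Since $v''\in T_t$, it also has size at most $t$ directly after the displayed letter $y$. That letter has threshold $t+1$, so $u_1^\omega\not\models g'$.

At the start of each period of $u_2^\omega$, the least solution lies in the image of $f_{x_Bz}$, and so has size at least $t+1$. No map decreases sizes, so the same holds at all earlier positions, and therefore everywhere. All thresholds in $u_2$ are at most $t+1$, so $u_2^\omega\models g'$. This is a contradiction. ∎

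### 7.2 Limit-Deterministic Automata

For LDBAs we adapt the set-membership argument used for LTL in [14, 15].

**Theorem 14.** *For every $n\ge4$ there is a formula over a system with $n$ variables and at most $2^n$ letters for which every equivalent LDBA has at least $2^{\binom{n-2}{\lfloor (n-2)/2\rfloor}}=2^{\Omega(2^n/\sqrt n)}$ states.*

*Proof.* Let $m=n-2$, and let $\mathcal H$ be the family of subsets of $[m]$ of size $\lfloor m/2\rfloor$. The letters are $\#$, and $x_S$ and $y_S$ for $S\in\mathcal H$. There is a $\mu$-block $[m]\cup\{o\}$ followed by a $\nu$-block $\{g\}$. For $q\in[m]$ put
$$\delta(q,x_S)=q,\qquad\delta(q,y_S)=\mathbf{tt}\ \text{ if }q\in S,\qquad\delta(o,x_S)=o\vee\bigwedge S.$$
All other transitions of the first block are $\mathbf{ff}$. Let $\delta(g,\#)=o\wedge g$, and $\delta(g,a)=g$ for $a\ne\#$.

A *round* is a word $\#x_{S_1}\cdots x_{S_l}y_S$ with $S\in\{S_1,\dots,S_l\}$. Since $\mathcal H$ is an antichain, a word satisfies $g$ iff every occurrence of $\#$ starts a round.

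Take an LDBA for $L(g)$, and let $R$ be the set of reachable states in its deterministic part. Call a state *dead* if no word is accepted from it. Successors of dead states are dead.

Suppose that every state of $R$ is led to a dead state by some sequence of rounds. Treating the states one after another, we obtain a single nonempty sequence $u$ of rounds that leads every state of $R$ to a dead state. An accepting run on $u^\omega\in L(g)$ is in $R$ after some number of copies of $u$, and in a dead state after one more. This is impossible. So there is $s\in R$ from which no sequence of rounds leads to a dead state.

For $A\subseteq\mathcal H$, let $u_A$ consist of $\#$ followed by the letters $x_S$ with $S\in A$, in some order. Suppose that $s\cdot u_A=s\cdot u_B$ and $S\in A\setminus B$. Then $s\cdot u_By_S=s\cdot u_Ay_S$ is not dead. So the automaton accepts a word containing $u_By_S$, although no such word satisfies $g$. Hence the $2^{|\mathcal H|}$ states $s\cdot u_A$ are distinct. ∎

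## 8 Discussion

The function $\mathit{af}$, the use of a stabilization point, and the verification of a guess from the bottom up come from Esparza, Křetínský and Sickert [1] and the work leading to it. The shape of our LDBA, with two deterministic components and one jump, is that of [1, 15]. Esparza and Křetínský [5] sketched an extension of their earlier LTL construction to the alternation-free $\mu$-calculus. According to [1], that LTL construction was only shown to be triply exponential. The direct determinization in [2] applies to weak automata with at most one alternation between block types.

Several other ingredients have precedents.

- Reading an alternating automaton backwards as a deterministic automaton on $2^Q$ goes back to [16]. The sequence of true sets is central to the translations of weak automata in [17, 18].
- Eventual implication is an ordered variant of the merging of runs in McNaughton's determinization proof [19].
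- Restarting younger sets, and letting the oldest event determine the priority, follows Safra and Piterman [9, 10]. Clearing a register once all candidates have reached its value is related to the breakpoint construction [8].
- Taking a whole class of transition maps as the alphabet is Yan's technique of full automata [20].

The new steps are the completeness of one late guess (Lemma 5), the isolation of the least solution with one bit per subset (Lemma 8 and Theorem 9), the resulting elimination of blocks, and the lower bound of Theorem 13. Neither construction builds the pairs of sets that account for the $3^n$ in the classical route.

Our upper bounds apply to LTL, but Theorem 13 uses a large block and does not show that Theorem 11 is optimal for LTL. We claim no improvement for nondeterministic Büchi automata. Specifications with mutually dependent least and greatest fixed points must first be translated into weak automata, which can increase $n$.

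Finally, the proof of Theorem 14 also applies to deterministic automata. For alphabets of size $2^{O(n)}$, the worst-case cost of determinization therefore lies between $2^{\Omega(2^n/\sqrt n)}$ and $2^{O(2^n)}$. We leave this gap open.
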